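# Centroid Geometry of k-Means under Overlapping Gaussian Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

The $k$-means objective is the standard tool for clustering Gaussian mixtures, and it is known to work when the components are far apart. However, its global minimizer is largely unknown when many components overlap. The Voronoi Means Conjecture of Mixon, Villar and Ward predicts that, for sufficiently symmetric mixtures, the optimal centroids are the conditional means of the Bayes cells at every noise level. In this work, we bound the $k$-means loss from below by a sum of terms that each involve one centroid. Using this bound, we prove the conjecture for mixtures centered on a regular simplex, at every separation and in every dimension, once $k$ exceeds an absolute constant. Among centroids of equal norm, the same conclusion holds for every $k\ge2$. We also show that every other configuration covered by the conjecture gives a counterexample. The conjecture is therefore false as stated, and for large $k$ it holds exactly for the regular simplex.

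## 1 Introduction

A mixture of spherical Gaussians with equidistant means is a basic test case for clustering. When its components are well separated, Lloyd's algorithm and relaxations of $k$-means label most points correctly (Lu & Zhou, 2016; Mixon et al., 2017; Giraud & Verzelen, 2019). When they overlap, these guarantees do not identify the minimizer of the objective. In particular, they do not tell us whether $k$-means with unlimited data finds the Bayes partition.

Mixon et al. (2017) proposed an answer for a class of highly symmetric configurations of means, called stable isogons. Their Voronoi Means Conjecture states that the optimal centroids converge to the means of the mixture over the Voronoi cells of the true centers. It would imply that $k$-means needs a separation that grows with $k$ to estimate the centers accurately. Symmetry shows that the Voronoi means form a stationary point of the loss. The difficulty is global optimality, since the loss is nonconvex and its dependence on the orientation of the centroids vanishes with the separation.

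In this paper, we prove global optimality for the regular simplex. We first write the loss in terms of Gaussian measures of polyhedra, and bound each measure using one test point per component. We then place the test points on a smaller copy of the simplex. Averaging over the components decouples the centroids, and a third-derivative inequality determines their directions. Finally, we show that the resulting bound penalizes every incorrect norm.

Our contributions are the following:

- For every $k\ge2$ and every positive separation, the Voronoi means of the simplex mixture are the unique optimum among centroids of equal norm (Theorem 1).
- They are the unique optimum among all centroids when $k\ge k_0$, at every positive separation. Here $k_0$ is an absolute constant. The same holds for every $k$ when the separation exceeds an absolute constant (Theorem 2).
- The conjecture fails for every stable isogon other than a regular simplex. For $k\ge k_0$, this determines exactly which configurations satisfy it (Theorem 3).

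## 2 Related Work

**Clustering Gaussian Mixtures.** Pollard (1981) proved the consistency of $k$-means, which reduces the conjecture to a question about the population loss. Lu & Zhou (2016), Mixon et al. (2017) and Giraud & Verzelen (2019) bound clustering errors under separation assumptions. Qian et al. (2022) describe the local minima for well-separated mixtures. For two components, Chaudhuri et al. (2009) analyze a variant of Lloyd's algorithm at arbitrary separation. We identify the exact global minimizer for many components, with no lower bound on their separation.

**Extremal Properties of the Regular Simplex.** Mulgund (2026) proved the weak simplex and simplex mean width conjectures. His proof combines a centered Gaussian product inequality (Milman et al., 2026) with exponential tilting and the addition of a common Gaussian coordinate. We use all three ingredients, and our Lemma 1 is his variational argument written for a general polyhedron. Gou & Long (2026) determined the optimal three-point quantizer of a standard Gaussian. They also use a lower bound in which each centroid contributes a separate term.

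These two works concern a single Gaussian, whose loss is invariant under rotations of the centroids. For a mixture, the orientation must be determined as well, and the bound must be tight at every separation. The new ingredients that achieve this are the choice of test points, Lemma 2, and Propositions 1 and 2.

## 3 Preliminaries

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and let $\bar\Phi=1-\Phi$. We write $g$ for a standard Gaussian vector, $M_k$ for the maximum of $k$ independent standard normals, and $m_k=\mathbb EM_k$. All mixtures have equal weights and are scaled so that each component has identity covariance.

**Definition 1 ($k$-means loss).** For a random vector $Y\in\mathbb R^d$ and centroids $\Theta=(\theta_1,\dots,\theta_k)$, let
$$\mathcal L(\Theta)=\mathbb E\min_i\|Y-\theta_i\|^2=\mathbb E\|Y\|^2-2\,\mathbb E\max_i\big(\langle\theta_i,Y\rangle-\tfrac12\|\theta_i\|^2\big).\tag{1}$$

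**Definition 2 (Stable isogon and Voronoi means; Mixon et al., 2017).** A set $\Gamma\subset\mathbb R^d$ of $k\ge2$ points is a *stable isogon* if

1. its group of orthogonal symmetries acts transitively on $\Gamma$, and
2. for each $\gamma\in\Gamma$, the only vectors of $\operatorname{span}\Gamma$ fixed by the stabilizer of $\gamma$ are the multiples of $\gamma$.

If $Y$ follows the mixture centered on $\Gamma$, its *Voronoi means* are its conditional means on the Voronoi cells of $\Gamma$.

The Voronoi Means Conjecture asserts that, for every stable isogon, the optimal centroids of an i.i.d. sample converge in probability to the Voronoi means. We say that *the conjecture holds for $\Gamma$* if this is true for every positive multiple of $\Gamma$, in every ambient dimension.

Almost surely, the Hausdorff distance from the sample optimum to the nearest minimizer of $\mathcal L$ tends to zero (Pollard, 1981; Graf & Luschgy, 2000, Section 4). It therefore suffices to study $\mathcal L$.

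**Definition 3 (Simplex mixture).** Let $d\ge k-1$ and $\lambda>0$. In $\mathbb R^{d+1}$, put $\mathbf 1=e_1+\dots+e_k$ and
$$X=\lambda e_J+g,$$
where $J$ is uniform on $\{1,\dots,k\}$ and independent of $g$. The *simplex mixture* is the law of the projection $Y$ of $X$ onto $\mathbf 1^\perp\cong\mathbb R^d$. Its means are $\mu_j=\lambda(e_j-\mathbf 1/k)$, at mutual distance $\sqrt2\lambda$.

The Bayes classifier selects the largest of $X_1,\dots,X_k$. Their maximum $S$ has distribution function
$$F(s)=\Phi(s-\lambda)\Phi(s)^{k-1}.$$
By symmetry, the $j$th Voronoi mean is a multiple of $e_j-\mathbf 1/k$, and its $j$th coordinate is $\mathbb ES-\lambda/k$. Thus the Voronoi means $\Theta^*$ are
$$\theta_j^*=\tau(e_j-\mathbf 1/k),\qquad \tau=\frac{k\,\mathbb ES-\lambda}{k-1}\ge\mathbb ES\ge\max(\lambda,m_k).\tag{2}$$

Following Mulgund (2026), we use the functions
$$a(s)=\frac{\varphi(s)}{\Phi(s)},\qquad b(s)=s+a(s),\qquad G(b(s))=-\log\Phi(s)-\frac{a(s)^2}{2}.$$
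The map $b$ is an increasing bijection from $\mathbb R$ onto $(0,\infty)$, on which $G$ is positive, decreasing and convex. We put $A=-G'$ and set $G=+\infty$ on $(-\infty,0]$.

## 4 Centroid Geometry under Gaussian Mixtures

Section 4.1 determines the optimal directions when all centroids have the same norm. Section 4.2 removes this restriction through a centroid-level lower bound. Section 4.3 applies the results to the conjecture. The first two subsections concern the simplex mixture.

### 4.1 Geometric Analysis of Centroids of Equal Norm

The sublevel sets of the maximum in Eq. (1) are polyhedra. Lemma 1 bounds the measure of a polyhedron using the distances from a test point to its facets. Lemma 2 shows which facet directions are extremal when the test points form a simplex.

**Lemma 1.** Let $u_1,\dots,u_k$ be unit vectors and let $\ell_1,\dots,\ell_k\in\mathbb R$. For all points $\mu$ and $p$,
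$$\mathbb P\big(\langle u_i,\mu+g\rangle\le\ell_i\ \text{for all }i\big)\ge\exp\Big(-\tfrac12\|p-\mu\|^2-\sum_iG(\ell_i-\langle u_i,p\rangle)\Big).$$

**Lemma 2.** Let $z>\beta>0$, and let $u\in\mathbb R^{d+1}$ be a unit vector. Then
$$\sum_{j=1}^kG(z-\beta\langle u,e_j\rangle)\le(k-1)G(z)+G(z-\beta)+\big(\langle u,\mathbf 1\rangle-1\big)\beta A(z).$$
Equality holds if and only if $u\in\{e_1,\dots,e_k\}$.

The proofs are in Appendix B.1. Together, the lemmas give our first result.

**Theorem 1.** Let $k\ge2$, $d\ge k-1$ and $\lambda>0$. Among centroids with $\|\theta_1\|=\dots=\|\theta_k\|$, the unique minimizer of $\mathcal L$, up to relabeling, is $\Theta^*$.

For centroids of equal norm, minimizing Eq. (1) amounts to maximizing the expected largest inner product. Theorem 1 therefore shows that clustering by inner products with unit prototypes recovers the exact directions of the means at every noise level. The proof is in Appendix B.2.

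### 4.2 Arbitrary Centroids via a Centroid-Level Lower Bound

For $s\in\mathbb R$, abbreviate
$$a=a(s),\quad b=b(s),\quad a_1=a(s-\lambda),\quad b_1=b(s-\lambda),$$
$$\beta=b-b_1\in(0,\lambda),\qquad \Lambda=(k-1)G(b)+G(b_1).$$
Given $\theta\in\mathbf 1^\perp$, define
$$w=\theta+\frac\tau k\mathbf 1,\qquad t=\|w\|,\qquad\delta=t-\tau,\qquad h=\frac{\delta^2/2-\delta(b-\tau)}{t}.$$
Then $\delta=0$ exactly when $\|\theta\|=\|\theta_1^*\|$. The contribution of $\theta$ to our bound is
$$I(\theta)=\int_{\mathbb R}F(s)D(s)\,ds,\qquad D(s)=\sum_{j=1}^k\min\Big\{G\Big(b+h-\frac{\beta\langle w,e_j\rangle}{t}\Big),\,1+\Lambda\Big\}-\Lambda.$$

**Proposition 1 (Lower bound of the $k$-means loss).** For all centroids $\Theta$,
$$\mathcal L(\Theta)\ge\mathcal L(\Theta^*)-\frac{2\tau}{k}\sum_{i=1}^kI(\theta_i).$$

**Proposition 2 (Sign of the centroid-level term).** If $\delta=0$, then $I(\theta)\le0$. There is an absolute constant $\tau_0$ such that $I(\theta)<0$ whenever $\tau\ge\tau_0$ and $\delta\ne0$.

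The propositions are proved in Appendices B.3 and B.4. Fix $k_0$ with $m_{k_0}\ge\tau_0$.

**Theorem 2.** Let $d\ge k-1$ and $\lambda>0$. If $k\ge k_0$ or $\lambda\ge\tau_0$, then $\Theta^*$ is the unique global minimizer of $\mathcal L$, up to relabeling. In particular, the optimal $k$-means partition is the Bayes partition.

Indeed, Eq. (2) gives $\tau\ge\tau_0$. By Propositions 1 and 2, $\Theta^*$ is optimal, and every centroid of every minimizer has norm $\|\theta_1^*\|$. Theorem 1 then gives uniqueness.

### 4.3 Analysis of the Voronoi Means Conjecture

**Theorem 3.** Let $\Gamma$ be a stable isogon with $k$ points.

1. Suppose that $\Gamma$ is not a regular simplex and that $d\ge k-1$. For all sufficiently small $\varepsilon>0$, the Voronoi means of the mixture centered on $\varepsilon\Gamma$ do not minimize $\mathcal L$.
2. If $k\ge k_0$, the conjecture holds for $\Gamma$ if and only if $\Gamma$ is a regular simplex.

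The proof is in Appendix B.5, which also gives counterexamples that span their ambient space.

The consequence that motivated the conjecture now follows unconditionally. By Theorem 2 and Eq. (2), for $k\ge k_0$ the limiting error of each optimal centroid is
$$\|\theta_j^*-\mu_j\|=(\tau-\lambda)\sqrt{1-1/k}\ \ge\ (m_k-\lambda)\sqrt{1-1/k}.$$
Since $m_k\sim\sqrt{2\log k}$, a separation of at most $\sqrt{\log k}$ forces an error of at least $\frac12\sqrt{\log k}$ for large $k$. Thus $k$-means can find the best partition while estimating the centers poorly.

## 5 Discussion

Theorem 1, Proposition 1 and the first part of Theorem 3 hold for every $k$. The restriction to large $\tau$ enters only through Proposition 2, whose proof is asymptotic and gives no numerical value for $\tau_0$ or $k_0$. When both $k<k_0$ and $\lambda<\tau_0$, we have not excluded a better configuration with unequal norms. Our results also concern global minimizers, and they do not show that Lloyd's algorithm finds them.

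## 6 Conclusion

We studied the global minimizers of $k$-means under Gaussian mixtures of arbitrary overlap. A centroid-level lower bound shows that, for large $k$, the optimum for the simplex mixture is the set of Voronoi means at every separation. No other stable isogon has this property in all dimensions. This refutes the Voronoi Means Conjecture in general and, for large $k$, identifies the one configuration for which it is true.

## A Appendix

### A.1 Preliminaries

We use the following known results.

- **Product inequality** (Milman et al., 2026; stated and proved in this form as Lemma 4.1 of Mulgund, 2026). Let $Z_1,\dots,Z_k$ be jointly Gaussian standard normals, possibly with singular covariance. If $f_i\ge0$ are bounded and log-concave, with $\mathbb Ef_i(Z_i)>0$ and $\mathbb E[Z_if_i(Z_i)]=0$, then $\mathbb E\prod_if_i(Z_i)\ge\prod_i\mathbb Ef_i(Z_i)$.
- **Mean width** (Mulgund, 2026, Corollary 2.7). For $d\ge k-1$, the maximum of $\mathbb E\max_i\langle u_i,g\rangle$ over $k$ unit vectors is attained only by centered regular simplices.
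- **Mills ratio** (Sampford, 1953). The function $v=b'=1-ab$ takes values in $(0,1)$ and is strictly increasing.
- **Concentration** (Herbst's argument; Ledoux, 2001, Section 5.1). Let $f$ be $1$-Lipschitz with $\mathbb Ef(g)=0$. Then $r^{-1}\log\mathbb Ee^{rf(g)}-r/2$ is nonpositive and nonincreasing in $r>0$. In particular, $\mathbb P(f(g)>x)\le e^{-x^2/2}$ for $x\ge0$.
- **Independent maxima.** We have $m_k\le\sqrt{2\log k}$. As $k\to\infty$, $m_k=\sqrt{2\log k}-o(1)$ and $M_k-m_k\to0$ in probability.

### A.2 Properties of the scalar functions

The letters $c,C$ denote positive constants that may change from line to line. Differentiating, with $a'=-ab$, gives
$$A(b)=a,\qquad G''(b)=\frac{1-v}{v},\qquad \kappa(b):=-\frac{A'(b)}{A(b)}=\frac bv.$$
In particular, $G''$ is positive and strictly decreasing.

As $s\to-\infty$, the Mills expansion $b=|s|^{-1}-2|s|^{-3}+O(|s|^{-5})$ gives $v\sim b^2$ and $A(b)\sim1/b$. Hence $G(0+)=\infty$. As $s\to\infty$, $a$ decays like $\varphi(s)$, so $b^2(1-v)\to0$ and $G(b)\sim\bar\Phi(s)\sim\bar\Phi(b)$. These limits, continuity and $b(0)<1$ yield
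$$s\le b(s)\le s_++1,\qquad b(s)\ge\frac{c}{1+|s|},\qquad c\le\kappa(z)\le z+\frac Cz,\tag{3}$$
$$G(z)\le C\log(2+1/z)\quad(z>0),\qquad G(z)\le C\bar\Phi(z)\quad(z\ge1).\tag{4}$$

Define $\chi(x)=e^x-1-x$ and $B(z,h)=G(z+h)-G(z)+A(z)h$. If $\kappa\le K$ between the positive numbers $z$ and $z+h$, integrating once and then again gives
$$|A(z+h)-A(z)|\le A(z)|e^{-Kh}-1|,\qquad B(z,h)\le A(z)\frac{\chi(-Kh)}{K}.\tag{5}$$

## B Theoretical Framework and Proofs

We first prove the two lemmas and apply them to centroids of equal norm. We then derive the centroid-level lower bound and determine its sign. The last subsection treats general stable isogons.

### B.1 Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** We may assume that $z_i=\ell_i-\langle u_i,p\rangle>0$ for all $i$, since otherwise the bound is zero. On this open set, the function $\frac12\|p-\mu\|^2+\sum_iG(z_i)$ tends to infinity at the boundary and at infinity. It suffices to prove the bound at its minimizer, where
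$$\mu-p=\sum_iA(z_i)u_i.$$
Put $f_i(x)=e^{A(z_i)x}\mathbb 1\{x\le z_i\}$. Changing the Gaussian mean from $\mu$ to $p$ shows that the probability in the lemma equals
$$e^{-\|p-\mu\|^2/2}\,\mathbb E\prod_if_i(\langle u_i,g\rangle).$$
Each $f_i$ is bounded and log-concave. Write $z_i=b(s)$, so that $A(z_i)=a(s)$. For a standard normal $Z$,
$$\mathbb Ef_i(Z)=e^{a^2/2}\Phi(s)=e^{-G(z_i)},\qquad\mathbb E[Zf_i(Z)]=e^{a^2/2}\big(a\Phi(s)-\varphi(s)\big)=0.$$
The product inequality completes the proof. ∎

**Proof of Lemma 2.** For $x\le1$, Taylor's formula gives
$$G(z-\beta x)=G(z)+\beta A(z)x+x^2H(x),\qquad H(x)=\beta^2\int_0^1(1-r)G''(z-r\beta x)\,dr.$$
The function $H$ is positive and strictly increasing, and $H(1)=G(z-\beta)-G(z)-\beta A(z)$. Take $x_j=\langle u,e_j\rangle$ and sum over $j\le k$, using
$$\sum_jx_j^2H(x_j)\le H(1)\sum_jx_j^2\le H(1).$$
This proves the inequality. Equality holds exactly when every $x_j\in\{0,1\}$ and $\sum_jx_j^2=1$. ∎

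### B.2 Optimality among centroids of equal norm

For component $j$ and level $s$, choose the test point
$$p_j=\beta e_j-a\mathbf 1.$$
Since $\lambda+a-\beta=a_1$, we have $\|p_j-\lambda e_j\|^2=(k-1)a^2+a_1^2$. The definition of $G$ gives
$$e^{-\|p_j-\lambda e_j\|^2/2}=F(s)e^\Lambda.$$
In particular, $\Lambda\le\log(1/F)$. Lemma 1 becomes
$$\mathbb P\big(\langle u_i,X\rangle\le\ell_i\ \text{for all }i\mid J=j\big)\ge F(s)\exp\Big(\Lambda-\sum_iG(\ell_i-\langle u_i,p_j\rangle)\Big).\tag{6}$$

**Proof of Theorem 1.** Suppose that every centroid has norm $t\sqrt{1-1/k}$, with $t>0$. Then $u_i=\theta_i/t+\mathbf 1/k$ is a unit vector with $\langle u_i,\mathbf 1\rangle=1$. Take $\ell_i=s$ in Eq. (6). The arguments of $G$ are $z_{ij}=b-\beta\langle u_i,e_j\rangle$, and Lemma 2 gives $\sum_jG(z_{ij})\le\Lambda$ for each $i$.

Average Eq. (6) over $j$ and apply Jensen's inequality:
$$\mathbb P\big(\max_i\langle u_i,X\rangle\le s\big)\ge F(s)\exp\Big(\Lambda-\frac1k\sum_{i,j}G(z_{ij})\Big)\ge F(s).\tag{7}$$
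Equality in Lemma 2 requires every $u_i$ to lie in $\{e_1,\dots,e_k\}$. Since $G(b_1)>G(b)$, equality in Jensen's inequality then requires each $e_j$ to occur equally often. Thus the probability exceeds $F(s)$ for every $s$ unless $(u_i)$ is a permutation of $(e_j)$.

Integrating Eq. (7) gives $\mathbb E\max_i\langle u_i,X\rangle\le\mathbb ES$. Since $\mathbb E\langle\mathbf 1,X\rangle=\lambda$,
$$\mathbb E\max_i\big(\langle\theta_i,Y\rangle-\tfrac12\|\theta_i\|^2\big)\le\Big(1-\frac1k\Big)\Big(t\tau-\frac{t^2}2\Big)\le\Big(1-\frac1k\Big)\frac{\tau^2}{2}.$$
Both inequalities are equalities exactly at the permutations of $\Theta^*$. The remaining case $t=0$ gives the smaller value zero. ∎

### B.3 Reduction from the loss to the centroid level

**Proof of Proposition 1.** Let $w_i,t_i,h_i,D_i$ be the quantities of Section 4.2 for $\theta_i$. Define
$$Q(s)=\mathbb P\Big(\max_i\big(\langle w_i,X\rangle-\tfrac12t_i^2\big)\le\tau s-\tfrac12\tau^2\Big).$$
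This maximum differs from the one in Eq. (1) by $\tau\langle\mathbf 1,X\rangle/k-\tau^2/(2k)$, which does not depend on $\Theta$. At $\Theta^*$ we have $w_i=\tau e_i$ and $Q=F$. Therefore
$$\mathcal L(\Theta)-\mathcal L(\Theta^*)=2\tau\int(Q-F)\,ds.$$

Apply Eq. (6) with $u_i=w_i/t_i$ and $\ell_i=(\tau s-\tau^2/2+t_i^2/2)/t_i$. Since $\langle w_i,\mathbf 1\rangle=\tau$, the arguments of $G$ are
$$z_{ij}=b+h_i-\beta\langle w_i,e_j\rangle/t_i.$$
Moreover,
$$\exp\Big(\Lambda-\sum_iG(z_{ij})\Big)\ge1+\Lambda-\sum_i\min\{G(z_{ij}),1+\Lambda\}.$$
If no term is truncated, this is $e^x\ge1+x$. Otherwise the right side is nonpositive. Averaging over $j$ gives $Q-F\ge-\frac Fk\sum_iD_i$, and we integrate. The integrals converge by Eq. (12) below and $0\le\Lambda\le\log(1/F)$. ∎

### B.4 Sign of the centroid-level term

We now prove Proposition 2. If $b_1+h>0$, Lemma 2 with $u=w/t$ and $z=b+h$ gives
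$$D\le(k-1)\big[G(b+h)-G(b)\big]+\big[G(b_1+h)-G(b_1)\big]-\frac{\delta\beta}{t}A(b+h).\tag{8}$$
When $\delta=0$, we have $h=0$ and hence $D\le0$. This proves the first assertion.

If the second assertion fails, there is a sequence of instances with $\tau\to\infty$, $\delta\ne0$ and $I(\theta)\ge0$. After passing to a subsequence, one of the following holds:

- **(W) Weak signal:** $\tau-\lambda\to\infty$.
- **(S) Strong signal:** $\tau-\lambda$ is bounded.

We may also assume that $|\delta|\le\tau^{1/10}$ throughout, or that $|\delta|>\tau^{1/10}$ throughout. We show that $I(\theta)<0$ eventually in each case. All estimates below are for large $\tau$, and constants may depend on the bound in (S).

#### B.4.1 Common estimates

Condition on $J=1$, which does not change the law of $S$. Write $y=s-\tau$ and $W(s)=b(s)-\tau$. Since $b$ is increasing and $1$-Lipschitz, and $\lambda\le\tau$, Eq. (3) gives
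$$|W|\le|y|+1,\qquad \frac{c}{1+|y|}\le b_1\le b\le\tau+|y|+1.\tag{9}$$

**Tails.** Since $\lambda\le\mathbb ES\le\lambda+m_k$, we have $0\le\tau-\mathbb ES\le m_k/(k-1)\le2$. Concentration of $S$ gives
$$F(s)\le Ce^{-cy^2}\quad(y\le0),\qquad 1-F(s)\le e^{-y^2/2}\quad(y\ge0).$$
Also,
$$k\bar\Phi(s)\le2\log(1/F(s)),\qquad F(1+\Lambda)\le2\sqrt F.\tag{10}$$
In particular, $k\bar\Phi(\tau+y)\le4e^{-y^2/2}$ for $y\ge2$.

**A first-moment identity.** Let $\mathcal E=\{X_1<S\}$. The density $F'$ of $S$ splits into $(k-1)aF$ on $\mathcal E$ and $a_1F$ on $\mathcal E^c$. Integration by parts gives $\mathbb Ea(S)=\int Fab$. Since $\mathbb E(s-X_1)_+=\Phi(s-\lambda)b_1$,
$$\mathbb ES-\lambda=\mathbb E(S-X_1)=(k-1)\int Fab_1.$$
Thus $\tau=\mathbb ES+\int Fab_1$, and
$$\nu:=\mathbb EW(S)=\int Fa\beta,\qquad 0\le\nu\le e^{-c\tau^2}.\tag{11}$$
For the last bound, note that
$$\nu\le\frac{\lambda\,\mathbb P(\mathcal E)}{k-1}\le\tau\min\Big\{\frac1{k-1},\,e^{-\lambda^2/4}\Big\},\qquad\tau\le\lambda+\sqrt{2\log k}+2.$$

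**A bound for the tails of $D$.** By Eq. (4), $\min\{G(z),1+\Lambda\}\le C(1+\Lambda)\bar\Phi(z)$ for every real $z$. At most $\tau^4$ coordinates of the unit vector $w/t$ exceed $\tau^{-2}$. Since $\beta\le\lambda\le\tau$,
$$D\le C(1+\Lambda)\big[k\bar\Phi(b+h-1/\tau)+\tau^4\bar\Phi(b+h-\lambda)\big].\tag{12}$$

**The weak-signal case.** Under (W), the bound $\tau\le\lambda+m_k+2$ forces $k\to\infty$. Write $S=\max(\lambda+g_1,M_{k-1})$. Since $\mathbb ES\le\max(\lambda,m_{k-1})+2$, we have $m_{k-1}-\lambda\to\infty$. Hence $S-m_{k-1}\to0$ in probability. The variables $S-\mathbb ES$ are uniformly sub-Gaussian, so
$$\operatorname{Var}S\to0,\qquad\tau=\sqrt{2\log k}+o(1).\tag{13}$$

#### B.4.2 Norms close to the optimum

Assume $0<|\delta|\le\tau^{1/10}$, and put $\rho=\tau^{1/5}$. Define the remainder
$$R=D+\big((k-1)a+a_1\big)h+\frac{\delta\beta a}{t}.$$
By Eq. (11), $\int F'h=(\delta^2/2-\delta\nu)/t$. The terms linear in $\delta$ therefore cancel:
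$$tI(\theta)=-\frac{\delta^2}{2}+t\int FR.\tag{14}$$
When $b_1+h>0$, Eq. (8) gives
$$R\le(k-1)B(b,h)+B(b_1,h)+\frac{|\delta|\beta}{t}|A(b+h)-a|.\tag{15}$$

**Step 1: the region $|y|>\rho$.** Here $|h|\le C|\delta||y|/\tau$ and $|\delta|=o(|y|)$. We first claim that
$$FD\le C\tau^4e^{-cy^2}.\tag{16}$$
For $y>\rho$, this follows from Eqs. (10) and (12), because $b+h-1/\tau\ge\tau+y/2$ and $b+h-\lambda\ge y/2$.

For $y<-\rho$, we have $s\le b\le\tau$. The bound $\varphi(x)/\bar\Phi(x)\le x_++1$ then gives
$$k\bar\Phi(b+h-1/\tau)\le k\bar\Phi(s)e^{(\tau+1)(|h|+1/\tau)}\le C\log(1/F)\,e^{C|\delta||y|}.$$
Since $F(1+\Lambda)\log(1/F)\le C\sqrt F\le Ce^{-cy^2}$, Eq. (12) again gives Eq. (16).

If $|\delta|>|y|^{-3}$, Eq. (16) and the definition of $R$ imply
$$FR\le C\delta^2y^6\big(\tau^4e^{-cy^2}+|y|F'\big).$$
If $|\delta|\le|y|^{-3}$, then $|h|\le b_1/2$ by Eq. (9). We may apply Eq. (5) at $b$ and at $b_1$ with $K=C(\tau+|y|)$, and $K|h|\le C$. Equation (15) then gives $FR\le C\delta^2|y|^3F'$.

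Integrating these bounds and using the Gaussian tails of $S-\tau$, we obtain
$$t\int_{|y|>\rho}FR\le\delta^2\tau^{-1/2}.\tag{17}$$

**Step 2: the region $|y|\le\rho$.** Here $|h|\le C\tau^{-7/10}\le b_1/2$. By Eqs. (3) and (9), we may apply Eq. (5) at $b$ and at $b_1$ with $K=\tau+C\rho$. Put
$$\eta=K/t=1+O(\tau^{-4/5}),\qquad U=-th=\delta W-\delta^2/2.$$
In this region $|U|\le C|\delta|\rho\le C\tau^{3/10}$. The integral form of Taylor's remainder gives
$$\frac tK\chi(-Kh)=\frac{\chi(\eta U)}{\eta}\le\eta e^{|\eta-1||U|}\chi(U)\le(1+C\tau^{-1/2})\chi(U).$$
The last term of Eq. (15) contributes at most $C\delta^2\nu\rho e^{C\tau^{3/10}}\le\delta^2\tau^{-1/2}$ to $t\int FR$.

Under (S), the term $B(b_1,h)$ is also negligible. Indeed, $b_1\le C\rho$, so Eq. (5) applies at $b_1$ with the smaller constant $C\rho$. This term then contributes at most
$$Ct\rho\int F'h^2\le\frac{C\rho\,\delta^2(1+\delta^2)}{\tau}\le\delta^2\tau^{-1/2}.$$

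From now on, evaluate $U$ at $S$. Define $V=\mathbb E\chi(U)$ under (W), and $V=\mathbb E[\chi(U);\mathcal E]$ under (S). Together with Eqs. (14) and (17), we have shown that
$$tI(\theta)\le-\frac{\delta^2}{2}+(1+C\tau^{-1/2})V+C\delta^2\tau^{-1/2}.\tag{18}$$

**Step 3: a strict bound on $V$.** The variable $W_0=W(S)-\nu$ is a centered $1$-Lipschitz function of $g$. Hence $q:=\mathbb Ee^{\delta W_0-\delta^2/2}\le1$, and
$$\mathbb E\chi(U)=\frac{\delta^2}{2}-(1-q)e^{\delta\nu}+\chi(\delta\nu)\le\frac{\delta^2}{2}-\frac{1-q}{2}+\delta^2\nu^2.\tag{19}$$

Under (W), Eq. (13) and concentration give $\mathbb E[W_0^2e^{|W_0|}]\to0$. Thus $\log\mathbb Ee^{rW_0}\le r^2/4$ for $|r|\le1$. The monotonicity in Herbst's argument, applied to $\pm W_0$, extends this to
$$\log q\le-\tfrac14\min(\delta^2,|\delta|).$$
Hence $1-q\ge c\min(\delta^2,1)$.

Under (S), the density $a_1F=\varphi(s-\lambda)\Phi(s)^{k-1}$ is at least $c$ for $y\in[2,6]$. We have $W\in[2,4]$ when $y\in[2,3]$, and $W\in[5,7]$ when $y\in[5,6]$. On at least one of these intervals, $|W-\delta/2|\ge1/2$ and so $|U|\ge|\delta|/2$. It follows that $\mathbb E[\chi(U);\mathcal E^c]\ge c\min(\delta^2,1)$.

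In either case, Eq. (19) gives $V\le\delta^2/2-c\min(\delta^2,1)+\delta^2\nu^2$. Substituting into Eq. (18) and using $\delta^2\le\tau^{1/5}$,
$$tI(\theta)\le-c\min(\delta^2,1)+C\delta^2\tau^{-1/2}<0.$$

#### B.4.3 Norms far from the optimum

Assume $|\delta|>\tau^{1/10}$, and now put $\rho=\tau^{1/10}/5$.

**Step 1: the region $|y|\le\rho$.** Here $|W|\le|\delta|/4$. Since $t\le\tau+|\delta|$,
$$h\ge\frac{\delta^2}{4t}\ge h_0:=\frac{\tau^{-4/5}}{8}.$$
The bound $\kappa\ge c$ gives $\beta A(b+h)\le\beta e^{-c\beta}A(b_1+h)\le CA(b_1+h)$. The last term of Eq. (8) is therefore at most
$$\frac{C}{|\delta|}\,hA(b_1+h)\le\frac12\big[G(b_1)-G(b_1+h)\big].$$
Consequently,
$$D\le-(k-1)\big[G(b)-G(b+h_0)\big]-\tfrac12\big[G(b_1)-G(b_1+h_0)\big].$$
For $z\in\{b,b_1\}$ we have $\kappa\le2\tau$ on $[z,z+1/\tau]$, so $G(z)-G(z+h_0)\ge e^{-2}A(z)/\tau$. Thus $FD\le-cF'/\tau$ throughout the region.

Under (S), for $y\in[2,3]$ we also have $b_1\le C$ and $F\ge1/2$, so $FD\le-ch_0$. Hence
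$$\int_{|y|\le\rho}FD\le\begin{cases}-c\tau^{-1}&\text{under (W)},\\-c\tau^{-4/5}&\text{under (S)}.\end{cases}\tag{20}$$

**Step 2: the region $y>\rho$.** Put $x=\tau b-\tau^2/2$. Whenever $x\ge0$,
$$b+h=\frac xt+\frac t2\ge\sqrt{2x}.\tag{21}$$
In this region $\sqrt{2x}\ge\sqrt{\tau^2+2\tau y}\ge\tau+\sqrt y/2$. Equations (10) and (12) give $FD\le C\tau^4e^{-cy}$, and this bound integrates to $o(1/\tau)$.

**Step 3: the region $y<-\rho$.** By Eq. (10), the second term of Eq. (12) contributes $o(1/\tau)$. It remains to bound
$$T=\int_{y<-\rho}F(1+\Lambda)\,k\bar\Phi(b+h-1/\tau)\,ds.$$

Under (W), Eq. (13) gives $k\le e^{\tau^2}$ and $(k-1)\bar\Phi(\tau-1)\ge e^{\tau/2}$. Thus $F(\tau-1)\le\exp(-e^{\tau/2})$, and
$$T\le2kF(\tau-1)^{1/4}\int_{y<0}F^{1/4}=o(1/\tau).$$

Under (S), put $\epsilon=\tau-\lambda\in[0,C]$ and $\xi=\sqrt{2x_+}\le\tau$. Then
$$\bar\Phi(b+h-1/\tau)\le\frac{Ce^{-x}}{1+\xi},\qquad\Phi(s-\lambda)\le\frac{Ce^{-(\lambda-s)^2/2}}{|y|}.$$
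The first bound is trivial for $x\le0$ and follows from Eq. (21) otherwise. Since $x\ge\tau s-\tau^2/2$,
$$e^{-x-(\lambda-s)^2/2}\le e^{-s^2/2}e^{\epsilon(\tau-s)}.$$
By Eqs. (4) and (9), $1+\Lambda\le C\log|y|\,\big(1-k\log\Phi(s)\big)$. Either $|y|\ge\tau/4$ or $\xi\ge\tau/2$, so
$$\frac{\log|y|}{|y|(1+\xi)}\le\frac{C\log\tau}{\tau}.$$
The density of $M_k$ is $k\varphi\Phi^{k-1}$. Combining these estimates gives
$$T\le\frac{C\log\tau}{\tau}\,\mathbb E\Big[\big(1-k\log\Phi(M_k)\big)e^{\epsilon(\tau-M_k)}\Big]\le\frac{C\log\tau}{\tau}\,e^{\epsilon(\tau-m_k)}.$$
The last step uses Cauchy–Schwarz, concentration of $M_k$, and the fact that $-k\log\Phi(M_k)$ is a standard exponential variable.

Finally, $\epsilon\le2(\mathbb ES-\lambda)=2\,\mathbb E(M_{k-1}-g_1-\lambda)_+$. When $\lambda\ge m_k$, concentration bounds this by $Ce^{-(\lambda-m_k)^2/4}$. Hence, whatever the sign of $\lambda-m_k$,
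$$\epsilon(\tau-m_k)=\epsilon^2+\epsilon(\lambda-m_k)\le C.$$
So $T=O(\log\tau/\tau)=o(\tau^{-4/5})$.

In both cases, the negative term in Eq. (20) dominates the contributions of Steps 2 and 3. Thus $I(\theta)<0$ eventually, which completes the proof of Proposition 2. ∎

### B.5 General stable isogons

**Proof of Theorem 3.** By transitivity, all points of $\Gamma$ have the same norm. The Voronoi cells of $\varepsilon\Gamma$ are therefore cones that do not depend on $\varepsilon$. As $\varepsilon\to0$, the Voronoi means converge to the conditional means of $g$ on these cones.

The conditional mean for $\gamma$ lies in $\operatorname{span}\Gamma$ and is fixed by the stabilizer of $\gamma$. It thus equals $\alpha\gamma$. Transitivity makes $\alpha$ common to all cells, and $\alpha\|\gamma\|^2=\mathbb E\max_{\gamma'\in\Gamma}\langle\gamma',g\rangle>0$.

Suppose that $\Gamma$ is not a regular simplex and that $d\ge k-1$. By the mean width theorem and Eq. (1), a centered regular simplex of the same radius has strictly smaller loss than $\alpha\Gamma$ when $Y=g$. The loss is jointly continuous in $\varepsilon$ and the centroids. Hence this simplex also beats the Voronoi means for all small $\varepsilon>0$, which proves the first assertion.

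The set of minimizers is closed, so the consistency result of Section 3 shows that the conjecture fails for such $\Gamma$. Conversely, let $\Gamma$ be a stable isogon that is a regular simplex. The sum of its points is fixed by every stabilizer, and so lies on the line through each point. This forces the sum to vanish. Its mixtures are therefore those of Definition 3. For $k\ge k_0$, Theorem 2 and consistency prove the conjecture for $\Gamma$. ∎

**Remark.** The conjecture also fails without extra ambient dimensions. For a regular $k$-gon in $\mathbb R^2$, the limiting Voronoi means lie on a circle, so their loss under $g$ is at least $\operatorname{Var}\|g\|=2-\pi/2$. The optimal loss tends to zero as $k\to\infty$. The same continuity argument gives a counterexample for every sufficiently large $k$.
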